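\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Lower Bound for Robust Testing\\ in Hellinger Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the task of deciding from samples which of two given distributions is nearer to an unknown one in squared Hellinger distance, when one distance is promised to be at least $\gamma$ times the other. Modak, Balakrishnan and Suresh showed that no sample size suffices in general if $\gamma<\frac{\sqrt2}{\sqrt2-1}=2+\sqrt2$. We give a short proof of their theorem. It approximates the test by a step function and exhibits two densities, one in each hypothesis, under which the step function has the same mean. The same densities give their lower bound for the symmetric chi-squared distance. By a separate argument, we show that the constant $2+\sqrt2$ is optimal.
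\end{abstract}

\section{Introduction}
In a simple hypothesis test, we receive i.i.d.\ samples $X_1,\ldots,X_m$ from a distribution $p$ that equals one of two known distributions $p_0$ and $p_1$, and we must say which. By the Neyman--Pearson lemma, the best procedure compares the likelihood ratio with a threshold.

\subsection{Robust Testing}
When $p$ is only close to $p_0$ or $p_1$, a single stray sample can dominate the likelihood ratio. One remedy is to test between neighborhoods of the two distributions. Huber~\cite{huber} solved this problem for contamination neighborhoods by clipping the ratio. Tests between Hellinger balls go back to Le Cam and Birg\'e; see \cite[Chapter 7]{gn}.

\subsection{Choosing the closer model}
Another remedy is to ask which of $p_0$ and $p_1$ is closer to $p$, and to demand a correct answer only when the two distances differ by a slack factor $\gamma>1$. Let $\gamma^*$ be the infimum of the slack factors for which this can be done for every pair $p_0,p_1$.

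For total variation, the Scheff\'e test gives $\gamma^*\le3$ \cite[Theorem 6.1]{dl}. Bousquet, Kane and Moran~\cite{bkm} proved a matching lower bound by combining Le Cam's method with a birthday argument of Chan et al.~\cite{cdss}. For the squared Hellinger distance
\[
H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq},
\]
robust tests were given by Baraud~\cite{baraud} and Suresh~\cite{suresh}. Baraud's has the better constant and yields $\gamma^*\le3+2\sqrt2$. The main theorem of Modak, Balakrishnan and Suresh~\cite[Theorem 2]{mbs} is that $\gamma^*\ge2+\sqrt2$.

Their proof, the only one we know of, adapts the method of \cite{bkm}. It draws $p$ at random from one of two families of spiked densities and compares the two resulting mixtures of product measures. To do so, it conditions on no two samples sharing a bin, invokes a claim from \cite{bkm} about the conditional laws, bounds the probability of a collision, removes the conditioning by a lemma on total variation, and applies Le Cam's lemma.

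\subsection{This work}
We prove the same theorem, for deterministic and randomized tests, without any of those steps. The idea is to choose the spikes after the test is known. A fixed test is nearly constant on the cells of a fine grid, so it barely notices how a bounded density arranges its mass within each bin. Two explicit densities then replace the two random families, and a single inequality compares them. The whole argument is the proof of Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

We keep the pair $p_0,p_1$ and the spiked shape from \cite{mbs}. Up to scaling, our densities are evenly spaced versions of theirs. That a fixed test cannot detect fast oscillation is a classical idea, going back at least to Le Cam and Schwartz~\cite{ls}. Ermakov~\cite[Sections 2.2 and 4.1]{ermakov} gives an account, which includes the approximation of tests by simple functions and the example $1+\sin(2\pi kx)$. Our contribution is to apply this idea to the slack factor. No result from these papers is assumed.

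We add three complements, none of which is needed for Theorem~\ref{thm:lower}. Section~\ref{sec:upper} gives a test for every $\gamma>2+\sqrt2$. Hence $\gamma^*=2+\sqrt2$, which answers a question left open in \cite{mbs}. Section~\ref{sec:endpoint} extends the lower bound to $\gamma=2+\sqrt2$, and Section~\ref{sec:chi} treats the symmetric $\chi^2$ distance.

\subsection{Notation and Convention}
As in \cite{mbs}, distributions are mass functions on a discrete domain or Lebesgue densities on a Euclidean one. Integrals are sums in the discrete case. We write $p^{\otimes m}$ for the joint density of $m$ samples from $p$, $\E_p$ for expectation over these samples, and $x_+=\max\{x,0\}$.

\section{Problem Setup}
Fix a class $\mathcal P=\{p_0,p_1\}$ of two distinct distributions on a domain $\mathcal X$, and fix $\gamma>1$. The hypotheses on the unknown distribution $p$ are
\begin{align*}
H_0&:\ \gamma H^2(p,p_0)\le H^2(p,p_1),\\
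H_1&:\ \gamma H^2(p,p_1)\le H^2(p,p_0).
\end{align*}
A possibly randomized test on $m$ samples is a measurable function $T:\mathcal X^m\to[0,1]$, giving the probability of declaring $H_1$. Its error at $p$ is $\E_p[T]$ if $p$ satisfies $H_0$, and $1-\E_p[T]$ if $p$ satisfies $H_1$. Following \cite{mbs}, we call $\mathcal P$ \emph{$\gamma$-robustly testable} if for each $\delta>0$ some test on finitely many samples has error at most $\delta$ at every such $p$. The sample size may depend on $\mathcal P$, $\gamma$ and $\delta$, but not on $p$. Then $\gamma^*$ is the infimum of those $\gamma$ for which all classes are $\gamma$-robustly testable.

\section{Upper Bound on $\gamma^*$}\label{sec:upper}
This section shows that the lower bound cannot be improved. A reader who wants only the lower bound can go straight to Section~\ref{sec:lower}.

An observation of Pensia, recorded in \cite{mbs}, is that $H_0$ and $H_1$ lie in balls around $p_0$ and $p_1$, so that a test between balls applies. We also enclose the hypotheses in Hellinger balls, but we move the centers. When $p_0$ and $p_1$ have disjoint supports, our test becomes the counting test that \cite{mbs} uses for that case.

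\begin{theorem}\label{thm:upper}
If $\gamma>2+\sqrt2$, then all classes $\{p_0,p_1\}$ are $\gamma$-robustly testable.
\end{theorem}
\begin{proof}
Put $\kappa=\gamma/(\gamma-1)$ and $\lambda=2-\kappa^2$. The assumption on $\gamma$ gives $0<\lambda<1$. With $f=\sqrt{p_0}$ and $g=\sqrt{p_1}$, define
\[
a=\frac{(\gamma f-g)_+}{\gamma-1},\qquad
b=\frac{(\gamma g-f)_+}{\gamma-1},\qquad
\psi=\frac{b}{a+b},
\]
where $\psi=\frac12$ if $a+b=0$. Let $A=\int a(a+b)$ and $B=\int b(a+b)$.

The hypothesis $H_1$ rearranges to $\int\sqrt p\,(\gamma g-f)\ge\gamma-1$, so it implies $\int\sqrt p\,b\ge1$. Since $b^2=\psi\,b(a+b)$, the Cauchy--Schwarz inequality gives $B\,\E_p[\psi]\ge1$. Symmetrically, $A\,\E_p[1-\psi]\ge1$ under $H_0$. Taking $p=p_1$ and $p=p_0$ shows that $A,B>0$. Thus
\begin{equation}\label{eq:means}
\E_p[\psi]\le1-\frac1A\ \text{ under }H_0,\qquad
\E_p[\psi]\ge\frac1B\ \text{ under }H_1.
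\end{equation}

It remains to separate these two bounds. Where $a$ and $b$ are both positive, $a+b=f+g$, and so $(a+b)^2=2(f^2+g^2)-(f-g)^2$. Elsewhere $a+b\le\kappa\max\{f,g\}$, and so $(a+b)^2\le(2-\lambda)(f^2+g^2)$. In both cases
\[
(a+b)^2\le2(f^2+g^2)-\lambda(f-g)^2.
\]
Integrating gives $A+B\le4-2\lambda H^2(p_0,p_1)$. The gap in \eqref{eq:means} is therefore
\[
\Delta=\frac1A+\frac1B-1\ \ge\ \frac4{A+B}-1\ \ge\ \frac\lambda2H^2(p_0,p_1)\ >\ 0.
\]
Declare $H_1$ when $\frac1m\sum_i\psi(X_i)$ exceeds the midpoint of the gap, and $H_0$ otherwise. As $0\le\psi\le1$, Hoeffding's inequality bounds the error by $e^{-m\Delta^2/2}$ for every $p$ in either hypothesis.
\end{proof}

\section{Lower Bound on $\gamma^*$}\label{sec:lower}
We now prove the main theorem of \cite{mbs}. One class serves for all $\gamma$ in the range, and on it no test has a smaller worst-case error than a fair coin.

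\begin{theorem}\label{thm:lower}
Let $p_0$ and $p_1$ be the uniform densities on $[0,1)$ and $[1,2)$, and let $\gamma<\frac{\sqrt2}{\sqrt2-1}$. For every $m$, every test $T$ on $m$ samples and every $\epsilon>0$, there are densities $q_0$ satisfying $H_0$ and $q_1$ satisfying $H_1$ at which the errors of $T$ sum to at least $1-\epsilon$. In particular, $\{p_0,p_1\}$ is not $\gamma$-robustly testable.
\end{theorem}

Here is the plan. Start from $\frac12(p_0+p_1)$ and squeeze the mass on one half of the domain into thin spikes, one per bin. The distance to one model stays at $1-\frac1{\sqrt2}$, while the distance to the other rises to almost $1$. No bin changes its mass, so if the bins are narrow enough, the test cannot tell which half was squeezed.

\begin{proof}
Since $\gamma\bigl(1-\frac1{\sqrt2}\bigr)<1$, we can fix $\eta\in(0,1)$ with
\begin{equation}\label{eq:eta}
\gamma\Bigl(1-\frac1{\sqrt2}\Bigr)<1-\sqrt{\frac\eta2}.
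\end{equation}
Cut $[0,2)$ into bins of length $1/n$, and call a product of $m$ bins a cell. For a large enough integer $n$, there is a function $S$ that is constant on each cell and satisfies
\begin{equation}\label{eq:step}
\int_{[0,2)^m}|T-S|\le\epsilon\,\eta^m.
\end{equation}
Indeed, continuous functions are dense in $L^1([0,2]^m)$ \cite[Theorem 3.14]{rudin}, and each of them is uniformly continuous.

Let $c$ equal $1/\eta$ on the leftmost $\eta$-fraction of each bin and $0$ elsewhere. Define
\[
q_0=\tfrac12(p_0+c\,p_1),\qquad q_1=\tfrac12(c\,p_0+p_1).
\]
Both take values in $[0,1/\eta]$ and give mass $\frac1{2n}$ to each of the $2n$ bins. Now $q_0$ equals $\frac12$ on $[0,1)$. On $[1,2)$ it equals $\frac1{2\eta}$ on a set of length $\eta$ and vanishes elsewhere. Hence
\[
H^2(q_0,p_0)=1-\frac1{\sqrt2},\qquad H^2(q_0,p_1)=1-\sqrt{\frac\eta2}.
\]
By \eqref{eq:eta}, $q_0$ satisfies $H_0$. By symmetry, $q_1$ satisfies $H_1$.

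The densities $q_0^{\otimes m}$ and $q_1^{\otimes m}$ give each cell the same mass, so $S$ has the same mean under both. They also take values in $[0,\eta^{-m}]$. Therefore, by \eqref{eq:step},
\begin{equation}\label{eq:key}
\E_{q_1}[T]-\E_{q_0}[T]
=\int(T-S)\bigl(q_1^{\otimes m}-q_0^{\otimes m}\bigr)
\le\eta^{-m}\int|T-S|\le\epsilon.
\end{equation}
So the errors $\E_{q_0}[T]$ and $1-\E_{q_1}[T]$ sum to at least $1-\epsilon$. As $\epsilon$ is arbitrary, no test has worst-case error below $\frac12$.
\end{proof}

\subsection{What happens at the threshold?}\label{sec:endpoint}
The same class is not testable at $\gamma=2+\sqrt2$ either. Given $m$, $T$ and $\epsilon$, pick $t\in(\frac12,1)$ with $m(2t-1)\le\epsilon$. Then $\gamma(1-\sqrt t)<1$, so some $\eta\in(0,1)$ satisfies $\gamma(1-\sqrt t)<1-\sqrt{(1-t)\eta}$. Choose $n$, $S$ and $c$ as above, and truncate $S$ to $[0,1]$, which preserves \eqref{eq:step}. The densities
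\[
q_0=t\,p_0+(1-t)\,c\,p_1,\qquad q_1=(1-t)\,c\,p_0+t\,p_1
\]
are at most $1/\eta$, and by the choice of $\eta$ they satisfy $H_0$ and $H_1$ respectively. The laws they induce on the bins are at total variation distance $2t-1$, so the two means of $S$ differ by at most $m(2t-1)\le\epsilon$. Adding this term to \eqref{eq:key} shows that the two errors sum to at least $1-2\epsilon$.

Together with Theorems~\ref{thm:upper} and~\ref{thm:lower}, this shows that all classes are $\gamma$-robustly testable if and only if $\gamma>2+\sqrt2$.

\section{Lower bound for the symmetric $\chi^2$ distance}\label{sec:chi}
Replace $H^2$ in the hypotheses by
\[
\chi^2(p,q)=\int\frac{(p-q)^2}{p+q}=2-4\int\frac{pq}{p+q},
\]
where both integrals are over $\{p+q>0\}$. We recover \cite[Theorem 3]{mbs}.

\begin{theorem}
If $\gamma<3$, the class in Theorem~\ref{thm:lower} is not $\gamma$-robustly testable in the symmetric $\chi^2$ distance.
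\end{theorem}
\begin{proof}
For $i\in\{0,1\}$ and every $n$, the densities in the proof of Theorem~\ref{thm:lower} satisfy
\[
\chi^2(q_i,p_i)=\frac23,\qquad
\chi^2(q_i,p_{1-i})=2-\frac{4\eta}{1+2\eta}.
\]
In place of \eqref{eq:eta}, choose $\eta$ so small that the second quantity exceeds $\frac23\gamma$. Then $q_i$ satisfies $H_i$. The steps \eqref{eq:step} and \eqref{eq:key} do not involve the distance, so they apply unchanged.
\end{proof}

\section{Discussion}
The proof of Theorem~\ref{thm:lower} is short because it only has to defeat one test at a time, which is all that the theorem asks. In exchange, it gives no bound on the number of bins in terms of $m$. Birthday arguments do give such a bound, and so they remain the tool for sample complexity lower bounds on finite domains, as in \cite{bkm}.

We have not tried to optimize the sample size in Theorem~\ref{thm:upper}. We also leave open whether $3$ is the optimal slack factor for the symmetric $\chi^2$ distance.

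\end{document}
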